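# Trading Labels for Knowledge of the Manifold: Nearly Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that is handed the Laplacian eigenfunctions of a manifold can learn a bandlimited function from very few labels. A learner that sees only random points may need about $V$ of them, where $V$ is the volume of the manifold in units of its reach. We ask what is gained from partial knowledge, acquired by querying charts, membership or geodesic distances. The answer is governed by the ratio $\rho<1$ of the last eigenvalue inside the band to the first one outside it. With $T$ chart queries, about $V/T^{\sqrt{1-\rho}}$ labels suffice. As long as queries do not outnumber labels, no learner can improve this exponent by $0.0003$, even with all three kinds of queries and knowledge of the topology. To the same accuracy, the total number of observations needed for learning is $V^{1/(1+\sqrt{1-\rho})}$. Thus any fixed spectral gap makes it unnecessary to learn the manifold, but none of these oracles can stand in for the Laplacian.

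**Keywords:** semi-supervised learning, manifold regularization, query complexity, spectral gap, minimax bounds

## 1. Introduction

Manifold regularization (Belkin et al., 2006) supposes that the target function is well described by the first few Laplacian eigenfunctions of the data manifold. Niyogi (2013) showed that knowing the manifold can then make the difference between learning quickly and not learning at all. In his Section 3.1 he observed that such knowledge comes in several forms: a membership test, coordinate charts, the Laplacian and its eigenfunctions, topological or geometric invariants, and metric information. His fast rate uses the eigenfunctions. He asserted, without proof, that obtaining them from membership, charts or the metric is intractable in general.

This leaves two questions. *First*, how many labels does a limited amount of such knowledge save? *Second*, must a successful learner in effect see the whole manifold?

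The statistical theory gives the learner either random points or complete knowledge. It describes rates on manifolds of fixed complexity (Bickel and Li, 2007; Lafferty and Wasserman, 2007; Green et al., 2021) and the value of unlabeled samples (Singh et al., 2008; Globerson et al., 2017; Moscovich et al., 2017). The closest results on queries concern clustering a graph with $N$ vertices, without labels. There, collisions of random walks give algorithms with $N^{1/2+O(\delta)}$ queries when a conductance ratio $\delta$ is sufficiently small (Chiplunkar et al., 2018; Gluch et al., 2021; see Kapralov et al., 2026, and Shen et al., 2026, for recent developments). Chiplunkar et al. (2018) also prove a lower bound $N^{1/2+\Omega(\delta)}$, strengthening Goldreich and Ron (2002). The constants in these exponents are not determined, and the algorithms do not cover narrow gaps.

We answer both questions for every gap, with upper and lower exponents that differ by less than $0.0003$. The learner grows a region around the test point and builds on it a kernel that reproduces the low eigenfunctions. The hard instances are surfaces whose first eigenfunction is hidden in the way identical pieces are glued together.

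**Outline.** Sections 1.1 and 1.2 give the framework and the main theorem. Section 2 proves the upper bound and Section 3 the lower bound. Section 4 concludes.

### 1.1 A Minimax Framework with Queries

Fix integers $k,K\ge1$ and a number $\rho\in(0,1)$. Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected $k$-dimensional submanifold of reach at least 1. The dimension $D$ is arbitrary. Let $\Delta$ be the Laplacian of $\mathcal M$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Its eigenfunctions $\phi_j$ are orthonormal for the uniform probability measure $p_X$.

Given $V$, $B\ge1$ and $\Lambda\in(0,1]$, let $\mathcal P$ be the class of learning problems $p$ with the following properties.

1. $V/2\le\operatorname{vol}(\mathcal M)\le V$.
2. For some $K'\le K$, we have $\lambda_{K'}\le\rho\Lambda$ and $\lambda_{K'+1}\ge\Lambda$.
3. $\sum_{j\le K'}\phi_j^2\le B$ everywhere.
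4. Examples have $x\sim p_X$ and $y=m_p(x)+N(0,1)$, where $m_p$ lies in the span of $\phi_0,\dots,\phi_{K'}$ and $\|m_p\|_{L^2(p_X)}\le1$.

For example, the first harmonics of a circle have $K'=2$, $\rho=1/4$ and $B=3$.

The learner knows the parameters of $\mathcal P$. It receives $n$ labeled examples $\bar z$ and an independent test point $x\sim p_X$. It then makes at most $T$ adaptive queries of the following kinds.

- A *chart query* at $z\in\mathbb R^D$ returns the part of $\mathcal M$ within Euclidean distance $1/4$ of $z$. This supplies local coordinates and the metric tensor.
- A *membership query* $(z,r)$, with $r\le1$, tells whether $z$ is in the tubular neighborhood of radius $r$.
- A *distance query* returns the geodesic distance between any two points of $\mathcal M$.

Computation is free. The minimax risk is
$$R(n,T,\mathcal P)=\inf_A\sup_{p\in\mathcal P}E\big(A(\bar z,x)-m_p(x)\big)^2 .$$
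Predicting zero has risk at most 1. A learner that knows the eigenfunctions can estimate each coefficient by $\frac1n\sum_i y_i\phi_j(x_i)$, and has risk at most $2B/n$.

### 1.2 The Rate of Exchange Between Labels and Queries

Put $\kappa=\sqrt{1-\rho}$. For $0\le\beta\le1$ let
$$\omega(\beta)=\arccos\frac{2^{(1+\beta)/2}+2^{(1-\beta)/2}}{3},$$
and define $\kappa_*\in(0,1)$ by $\omega(\kappa_*)^2=\rho\,\omega(0)^2$. Lemma 3 below shows that $|\kappa_*-\kappa|<0.0003$.

**Theorem 1** *Fix $\varepsilon>0$ and let $V\to\infty$.*

*(a) Suppose $B/\Lambda=V^{o(1)}$ and $V^\varepsilon\le T\le V$. If*
$$n\,T^{\kappa}\ge V^{1+\varepsilon},$$
*then $R(n,T,\mathcal P)\to0$. Chart queries alone suffice.*

*(b) Let $k\ge2$. There are $B$ and $1/\Lambda$, bounded by a power of $\log V$, such that if $T\ge1$ and*
$$(n+T)\,T^{\kappa_*}\le V^{1-\varepsilon},$$
*then $R(n,T,\mathcal P)\to1$. This remains true if $D=O(\log V)$ and the learner is told the volume, the diffeomorphism type, and the eigenvalues below $\Lambda$ to within $V^{-2}$.*

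Unlabeled examples may be counted in $n$ in part (b), since a label can be ignored. Taking $n=T$ gives the total cost of learning.

**Corollary 2** *Let $k\ge2$. Let $\gamma(\rho)$ be the infimum of those $\gamma$ for which $R(V^\gamma,V^\gamma,\mathcal P)\to0$ whenever $B/\Lambda=V^{o(1)}$. Then*
$$\frac1{1+\sqrt{1-\rho}}-0.0003<\gamma(\rho)\le\frac1{1+\sqrt{1-\rho}} .$$

The forms of knowledge therefore separate as follows. Random points and the invariants above require $V^{1-o(1)}$ observations. Charts lower the exponent to $\gamma(\rho)$, and adding membership and geodesic distances cannot lower it by a further $0.0003$. The eigenfunctions lower it to zero. In particular, evaluating the eigenfunctions from the other oracles takes a number of queries exponential in $D$, which proves Niyogi's assertion in this model.

**Lemma 3** *For every $\rho\in(0,1)$, $|\kappa_*-\kappa|<0.0003$.*

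**Proof** Put $a=\frac12\log2$, $u=\beta^2$ and $t=\beta a$, so that $\cos\omega=\cosh t/\cosh a$. Then $-d(\omega^2)/du$ is a constant multiple of
$$\psi=\frac{\omega}{\sin\omega}\cdot\frac{\sinh t}{t}.$$
If $\max\psi\le(1+\delta)\min\psi$, integration gives
$$\big|1-\omega^2/\omega(0)^2-u\big|\le\delta\,u(1-u).\tag{1}$$
Bounding the two factors of $\psi$ separately gives $\delta=0.041$. Since $\omega(0)^2=0.11548\ldots$ and $a^2=0.12011\ldots$, Equation 1 then confines $\omega^2+t^2$ to $[0.1143,0.1213]$.

Taylor expansion gives $|\log\psi-(\omega^2+t^2)/6|<10^{-4}$, so Equation 1 in fact holds with $\delta=0.0014$. At $\beta=\kappa_*$ it reads $|\kappa^2-\kappa_*^2|\le0.0014\,\kappa_*^2(1-\kappa_*^2)$. Hence $\kappa+\kappa_*\ge1.99\kappa_*$, and the claim follows from $\kappa_*(1-\kappa_*^2)<0.385$. ■

## 2. A Learner That Explores

In this section $0<\alpha<\kappa$ is fixed, and $c,C$ depend only on $k,K,\rho,\alpha$. Integrals and norms refer to Riemannian volume, and balls are geodesic.

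### 2.1 Upper Bound on $R(n,T,\mathcal P)$

We first suppose that the low eigenvalues are approximately known. The bound then holds at every test point.

**Theorem 4** *Let $C\le T\le cV/B$. Let $t=(t_0,\dots,t_K)\in[0,\rho\Lambda]^{K+1}$ with $t_0=0$, and suppose each of $\lambda_0,\dots,\lambda_{K'}$ is within $V^{-2}$ of some $t_j$. There is an estimator $\hat m_t(x)$, using $T$ chart queries that do not depend on $t$, such that for every $x\in\mathcal M$*
$$E\big(\hat m_t(x)-m_p(x)\big)^2\le CB\Lambda^{-2K-2}\Big(\frac{V}{nT^\alpha}+\frac1{V^2}\Big).$$

**Proof** Let $w$ be the kernel of Lemma 5 below, and put
$$a=\frac{\operatorname{vol}\mathcal M}{n}\sum_i y_iw(x_i),\qquad b=\frac{\operatorname{vol}\mathcal M}{n}\sum_i w(x_i).$$
Let $\hat m_t(x)$ be $a/b$ truncated to $[-\sqrt B,\sqrt B]$, and zero if $b=0$. The unknown volume cancels. We have $|m_p|\le\sqrt B$, and considering separately whether $|b-1|\le1/2$ gives
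$$|\hat m_t(x)-m_p(x)|\le2|a-m_p(x)|+4\sqrt B\,|b-1|.$$
By Lemma 5, $Eb=1$ and $|Ea-m_p(x)|\le C\sqrt B\Lambda^{-K-1}/V$. The variances of $a$ and $b$ are at most $(B+1)V\|w\|_2^2/n$ and $V\|w\|_2^2/n$. The bound on $\|w\|_2$ finishes the proof. ■

**Proof of Theorem 1(a)** Take $\alpha>\kappa-\varepsilon/4$ and $T'=\lfloor TV^{-\varepsilon/2}\rfloor$. Set aside $n'=\lceil V^{\varepsilon/4}\rceil\le n/2$ examples. From the others, form $\hat m_t$ with budget $T'$ for every $t$ in a grid of spacing $V^{-2}$. There are at most $(V^2+1)^K$ candidates, and by Theorem 4 one has risk tending to zero.

Select the candidate that minimizes the average of $\hat m_t(x_i)^2-2y_i\hat m_t(x_i)$ over the examples set aside. The summands are sub-Gaussian with parameter $CB$, so selection adds at most $CB\sqrt{\log V/n'}=o(1)$ to the risk. The queries do not depend on $t$, so $(n'+1)T'\le T$ of them suffice. ■

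### 2.2 A Local Reproducing Kernel

Write $q(\lambda)=\prod_{j=0}^K(\lambda-t_j)$.

**Lemma 5** *Let $C\le T\le cV/B$ and $x\in\mathcal M$. After $T$ chart queries one can compute, for every $t\in[0,\rho\Lambda]^{K+1}$, a function $w$ supported in the charted region such that*
$$\|w\|_2^2\le C\Lambda^{-2K-2}\,T^{-\alpha},$$
*and such that every eigenfunction $\phi$ with eigenvalue $\lambda\le1$ satisfies*
$$\Big|\int w\phi-\phi(x)\Big|\le C\Lambda^{-K-1}T\,|q(\lambda)|\,\|\phi\|_\infty .$$

The proof combines a growth rule resembling the push procedure of Andersen et al. (2006) with the $L^r$ computation of Stroock (1984) and Varopoulos (1985). O'Donnell and Witmer (2012) use a related computation for small sets in graphs.

Reach at least 1 bounds the curvature and the injectivity radius. We use four standard consequences (Cheeger et al., 1982; Gilbarg and Trudinger, 2001, Theorem 8.17).

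- A ball of radius 5 has volume at most $C$ and can be charted with $C_0$ queries.
- If $U\ge0$ and $\Delta U\le2U$ on the unit ball around $z$, then for fixed $r>1$, $U(z)^r$ is at most $C$ times the integral of $U^r$ over that ball.
- The kernel of $(1+\Delta)^{-k}$ is bounded by $C$.
- The operator $\cos(s\sqrt\Delta)$ moves supports by at most $|s|$, and its action depends only on the geometry within that distance.

**Proof** *Step 1: a resolvent bound.* Let $\Omega$ be open with volume at most $CT$. By property 3 and Cauchy–Schwarz, a function supported in $\Omega$ has at most a fraction $Bp_X(\Omega)$ of its squared norm in the band. The first Dirichlet eigenvalue of $\Omega$ is therefore at least $\Lambda'=(1-Bp_X(\Omega))\Lambda$. Since $1-\alpha^2>\rho$ and $T\le cV/B$, we have
$$(1-\alpha^2)\Lambda'-\rho\Lambda\ge c\Lambda .$$
For $s\le\rho\Lambda$, the Dirichlet resolvent $(\Delta_\Omega-s)^{-1}$ preserves positivity and boundedness, and it increases with $s$ and with $\Omega$.

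Let $r=2/(1+\alpha)$, with conjugate exponent $r'=2/(1-\alpha)$. For bounded $f\ge0$, put $u=(\Delta_\Omega-\rho\Lambda)^{-1}f$ and test the equation against $u^{r'-1}$. As $4(r'-1)/r'^2=1-\alpha^2$, this gives
$$(1-\alpha^2)\int|\nabla u^{r'/2}|^2=\rho\Lambda\int u^{r'}+\int fu^{r'-1}.$$
The left side is at least $(1-\alpha^2)\Lambda'\int u^{r'}$, so Hölder's inequality gives $\|u\|_{r'}\le C\Lambda^{-1}\|f\|_{r'}$. By duality,
$$\|(\Delta_\Omega-\rho\Lambda)^{-1}\|_{L^r\to L^r}\le C/\Lambda.\tag{2}$$

*Step 2: the exploration.* Maintain a set $Z$ of centers, initially $\{x\}$. Let $d$ be the geodesic distance to $Z$, and chart $\Omega=\{d<5\}$. Let $U_0$ be the indicator of the unit ball around $x$, and put
$$U_{j+1}=(\Delta_\Omega-\rho\Lambda)^{-1}U_j,\qquad U=U_1+\dots+U_{K+1},\qquad \eta=C_1\Lambda^{-K-1}T^{-1/r}.$$
While some $z\in\Omega$ has $d(z)\ge2$ and $U(z)>\eta$, add $z$ to $Z$ and recompute.

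Suppose $|Z|\le T/C_0$, so that Step 1 applies. Since $U$ increases with $\Omega$, every added center still has $U(z)>\eta$. The unit balls around the centers are disjoint, and $\Delta U\le2U$ on each of them except the first. The mean value inequality and Equation 2 give
$$(|Z|-1)\,\eta^r\le C\|U\|_r^r\le C\Lambda^{-(K+1)r}.$$
Thus $|Z|-1\le CC_1^{-r}T$. For $C_1$ large, the process stops within the budget. At that time
$$U\le\eta\quad\text{on }\{2\le d<5\}.\tag{3}$$

*Step 3: a local smoothing operator.* Fix a smooth even probability density $\psi$ with compact support in $(-1/2,1/2)$, and let $\Psi(\lambda)=\int\psi(s)\cos(s\sqrt\lambda)\,ds$. This function decreases rapidly and exceeds $1/2$ on $[0,1]$. Let $I$ be the Hermite interpolant of $1/\Psi$ at $t_0,\dots,t_K$, and put $F=I\Psi$.

Newton's formula shows that the coefficients of $I$ are bounded and that $|F-1|\le C|q|$ on $[0,1]$. The operator $F(\Delta)$ moves supports by at most $1/2$. Since $|F(\lambda)|\le C(1+\lambda)^{-k}$, its kernel is bounded. Hence $u_0=F(\Delta)\delta_x$ satisfies $|u_0|\le CU_0$.

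*Step 4: the kernel.* Put $u_{j+1}=(\Delta_\Omega-t_j)^{-1}u_j$, so that $|u_j|\le CU_j$. Let $\chi$ be a 1-Lipschitz cutoff equal to 1 on $\{d\le3\}$ and to 0 on $\{d\ge4\}$. Define
$$w=F(\Delta)\big(u_0-q(\Delta)(\chi u_{K+1})\big).$$
This is supported in $\Omega$ and determined by $\Omega$. For an eigenfunction $\phi$,
$$\int w\phi=F(\lambda)^2\phi(x)-F(\lambda)q(\lambda)\int\chi u_{K+1}\phi .$$
Since $\|u_{K+1}\|_1\le CT\Lambda^{-K-1}$, the second assertion follows.

For the first, let $e_j=\chi u_j-(\Delta-t_j)(\chi u_{j+1})$. Since $\chi u_0=u_0$, telescoping gives
$$w=\sum_{j=0}^KF(\Delta)\prod_{i<j}(\Delta-t_i)\,e_j .$$
The rapid decrease of $F$ yields $\|w\|_2\le C\sum_j\|e_j\|_{H^{-1}}$. For a test function $f$,
$$\langle e_j,f\rangle=\int\big(f\,\nabla u_{j+1}-u_{j+1}\nabla f\big)\cdot\nabla\chi .$$
Only the layer $\{3\le d\le4\}$ contributes. Test the equation for $u_{j+1}$ against $\zeta^2u_{j+1}$, where $\zeta$ is a 1-Lipschitz cutoff equal to 1 on this layer and vanishing outside $\{2<d<5\}$. Together with Equation 3, and since $u_0$ vanishes there, this gives
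$$\|e_j\|_{H^{-1}}^2\le C\int_{2<d<5}(u_j^2+u_{j+1}^2)\le C\eta^2T=C\Lambda^{-2K-2}T^{-\alpha}.$$
■

## 3. A Hard Family of Surfaces

In this section constants may depend on $k,\rho,\varepsilon$. Graphs may have multiple edges but no loops.

A *signed* graph $H$ has a sign $\xi_e$ on each edge. Its double cover $\tilde H$ has vertices $(a,\pm1)$ and, for each edge $e=ab$, the edges from $(a,\pm1)$ to $(b,\pm\xi_e)$. The spectrum of $\tilde H$ is the union of the unsigned and signed adjacency spectra of $H$. These correspond to eigenvectors that are even and odd under exchange of the two sheets.

### 3.1 Lower Bound on $R(n,T,\mathcal P)$

The proof uses a random graph $G$ (Construction 1), a surface $\mathcal M_G$ built from it (Construction 2), and Lemmas 6–8. These follow the proof.

**Proof of Theorem 1(b)** We treat $k=2$. For larger $k$, take the product with $k-2$ unit circles, which adds no eigenvalue below 1.

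Choose $\kappa_*<\beta_0<\beta<\min(1,\kappa_*+\varepsilon/4)$. Apply Lemma 6 with $\mu=3\cos\omega(\beta_0)$ and a small $\delta$ to obtain $H$. Build $G$ and $\mathcal M_G$ from it, with size parameter $N\to\infty$. Put
$$\Lambda=\ell^{-2}\arccos^2\big((2\sqrt2+2\delta)/3\big).$$
Because $\omega(\beta_0)^2<\rho\,\omega(0)^2$, Lemma 7(b) gives $\lambda_1\le\rho\Lambda$ and $\lambda_2\ge\Lambda$ with probability $1-o(1)$, if $\delta$ is small enough.

Dilate by $C/\tau$, so that the reach is at least 1, and rescale $\Lambda$ accordingly. The volume is now of order $N$ times a power of $\log N$, and we choose $N$ to place it in $[V/2,V]$. The number $1/\Lambda$ is polylogarithmic.

Lemma 7(c) provides a function $\tilde\phi$ whose $L^2(p_X)$ distance from $\phi_1$ is smaller than any power of $1/N$. The integral of $\tilde\phi^2$ over any unit ball is polylogarithmic. By the mean value inequality, so is $B=1+\sup\phi_1^2$. Thus $m_p=\phi_1$ defines a problem in $\mathcal P$ with probability $1-o(1)$. The invariants listed in the theorem are the same for all these problems.

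The surface is a union of isometric *stars*, one for each vertex of $G$. A uniform point consists of a uniform vertex and an independent position $z$ in its star. The value of $\tilde\phi$ there is $\Phi(S,z)$, where $S$ is the hidden *state* of the vertex. There are boundedly many states, and $\Phi(\cdot,z)$ has mean zero over them. Put $\Phi^*(z)=\max_S|\Phi(S,z)|$, so that $E\Phi^{*2}\le C$.

It suffices to bound the loss against $\tilde\phi$. Truncating the prediction to $[-\Phi^*(z),\Phi^*(z)]$ only decreases this loss, and bounds it by $4\Phi^*(z)^2$. So events whose probability given $z$ is uniformly $o(1)$ can be ignored. In particular we may ignore failure of the spectral conditions. We may also generate labels from $\tilde\phi$, which changes their law by $o(1)$ in total variation.

By Lemma 7(a), the learner can now be simulated by an algorithm of the kind in Lemma 8 with $O(T)$ queries. The hypothesis of the theorem gives $(n+T)T^\beta=o(N^{1-\varepsilon/2})$. So the conditional law of the test vertex's state tends to the uniform law, and the risk is at least $E\Phi^2-o(1)=1-o(1)$. ■

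### 3.2 The Graphs

**Construction 1.** Let $H$ be a signed cubic graph with $h$ vertices. The graph $G$ has vertices $(a,i)$, with *type* $a\in H$ and *index* $i\in\{1,\dots,N\}$. For each edge $e=ab$ of $H$, match the vertices of type $a$ with those of type $b$ by an independent uniform permutation.

Give the vertices uniformly random distinct names. Give each vertex $v$ an independent uniform sign $\sigma_v$, and assign its *ports* $1,2,3$ to the three edges of $H$ at its type in uniformly random order. An edge $uv$ lying over $e$ receives the sign $\xi_e\sigma_u\sigma_v$. The *state* of $v$ consists of its type, its sign and its port assignment.

A *graph query* specifies a name and a port. It returns the name and port at the other end, and the sign of the edge.

The map $(v,\pm1)\mapsto(\text{type of }v,\pm\sigma_v)$ is a covering $\tilde G\to\tilde H$. The adjacency matrix of $\tilde G$ is a linear expression, with fixed matrix coefficients, in independent uniform permutation matrices. By Bordenave and Collins (2019), the norm of such an expression on vectors of mean zero in the index converges in probability to its norm in the regular representation of the free group. Here the limit is the adjacency operator of a cubic forest, of norm $2\sqrt2$. So with probability $1-o(1)$, the eigenvalues of $\tilde G$ are those of $\tilde H$ together with others of modulus at most $2\sqrt2+o(1)$.

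**Lemma 6** *Let $2\sqrt2<\mu<3$ and let $\delta>0$ be small. There is a signed cubic graph $H$ such that $\tilde H$ has the simple eigenvalue 3, one eigenvalue within $\delta$ of $\mu$ with an odd eigenvector, and no other eigenvalue of modulus above $2\sqrt2+\delta$.*

Dong and McKenzie (2024) prove a related statement for the top eigenvalues of unsigned graphs. We use the polynomial method of Chen et al. (2024).

**Proof** Let $2^{-1/2}<\theta\le1$ and $\mu=2\theta+1/\theta$. Take three independent uniform perfect matchings on $h$ vertices, and independent edge signs of mean $\theta$. Let $A$ be the signed adjacency matrix and $J=[-2\sqrt2,2\sqrt2]$. We show that with probability tending to one, $A$ has exactly one eigenvalue farther than $\delta$ from $J$, and that it is within $\delta$ of $\mu$. Applying this also with $\theta=1$ proves the lemma.

Expand the trace of a word of length at most $q$ in the three signed matchings, and group closed walks by the colored graph they trace out. Suppose such a graph has $v$ vertices and $e_c$ edges of color $c$, and that $o$ edges are traversed an odd number of times. Its expected contribution is
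$$\theta^{o}\,\frac{h(h-1)\cdots(h-v+1)}{\prod_c(h-1)(h-3)\cdots(h-2e_c+1)}.\tag{4}$$
Hence, for a polynomial $f$ of degree $q$ and even $h\ge2q$, we have $h^{-1}E\operatorname{Tr}f(A)=P(1/h)/Q(1/h)$, where $Q(s)=\prod_{j\le q}(1-(2j-1)s)^3$ and $\deg P\le5q$.

Suppose $|f|\le1$ on $[-3,3]$. On $[0,cq^{-2}]$ we have $1/2\le Q\le1$. The points $1/h$, at which $|P|\le1$, have spacing $O(c^2q^{-4})$ there. Markov's polynomial inequality therefore bounds $P/Q$ and its first two derivatives on this interval by $C$, $Cq^4$ and $Cq^8$ (Chen et al., 2024, Lemmas 4.1 and 4.2). Taylor's formula gives linear functionals $\nu_0,\nu_1$ with $|\nu_1(f)|\le Cq^4$ and
$$|E\operatorname{Tr}f(A)-h\nu_0(f)-\nu_1(f)|\le Cq^8/h .$$
For $h<q^2/c$ this bound is trivial. Here $\nu_0$ is the spectral measure of the cubic tree, supported on $J$. Expanding in Chebyshev polynomials extends $\nu_1$ to a compactly supported distribution, and extends the estimate, with error $O_f(1/h)$, to smooth $f$.

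Define polynomials $P_j$ by $P_j(z+2/z)=z^j+(2/z)^j$. By the Ihara–Bass formula, $\operatorname{Tr}P_j(A)$ is a constant times $h$ plus the sum of the traces of the $2^j+2(-1)^j$ cyclically reduced words of length $j$. For such a word, only cycles survive in Equation 4 as $h\to\infty$. The cycle traversed once contributes $\theta^j$. Cycles traversed repeatedly contribute $O(2^{j/2})$ over all words. Therefore
$$\nu_1(P_j)=(2\theta)^j+O(2^{j/2})=P_j(\mu)+O(2^{j/2}).$$
By the binomial theorem, the $j$th moment of $\nu_1-\delta_\mu$ is $O((2\sqrt2)^j)$. A compactly supported distribution with such moments is supported in $J$ (Chen et al., 2024, Lemma 4.9). So $E\operatorname{Tr}f(A)\to f(\mu)$ for every smooth $f$ vanishing near $J$.

Thus with high probability every outlier is near $\mu$, and the expected number of outliers tends to 1. It remains to show that with high probability there is at least one. Let $A_j$ be the polynomial in $A$ that sums the signs of nonbacktracking walks of length $j$. It satisfies $A_{j+1}=AA_j-2A_{j-1}$ for $j\ge2$. The graph is locally a tree, so for fixed $j$ we have $h^{-1}\mathbf 1^TA_j\mathbf 1\to\frac32(2\theta)^j$ in probability. Without an outlier, the recursion would give $\|A_j\|\le C(\sqrt2+\delta')^j$, where $\delta'\to0$ as $\delta\to0$. Since $2\theta>\sqrt2$, this is impossible for small $\delta$ and large $j$. ■

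### 3.3 The Surfaces

**Construction 2.** Put $\ell_0=\log^2N$, $\ell=\ell_0^4$ and $\tau=\ell_0^{-5}$.

A *cell* is a smooth surface in $\mathbb R^3$ made from three large spheres of fixed size on a vertical axis. Adjacent spheres are joined by a *neck*. This is a surface of revolution of radius $\tau+(1-\tau)r_0$, where $r_0$ is a fixed smooth profile with values in $[0,1]$, equal to 1 near its ends and to 0 on a unit interval. Each sphere has three horizontal cylindrical ends of radius 1, pointing in the same three directions $120^\circ$ apart. We make the cell invariant under the reflections that permute these directions and under reflection in its middle plane.

Take one cell for each vertex of $G$. The three directions represent its ports, and the upper and lower spheres represent its two lifts. For each edge of $\tilde G$, join the corresponding ends by a flat cylinder of length $\ell$, called a *main tube*. Join the middle ends by flat cylinders of length $\ell_0$, called *shortcuts*, according to a fixed nonbipartite cubic graph on the names with diameter $O(\log N)$. The shortcuts serve to make geodesic distances uninformative.

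At every end, measure angles from the horizontal, in the same sense as seen from outside, and glue equal angles. Call the result $\mathcal M_G$. A *star* is a cell together with its nine half cylinders.

Reflection in the middle planes extends to an isometry of $\mathcal M_G$. An odd cycle of shortcuts reverses orientation. So $\mathcal M_G$ is connected and nonorientable, and its Euler characteristic, diffeomorphism type and area do not depend on the random choices.

**Lemma 7** *Let $H$ be as in Lemma 6.*

*(a) The surface $\mathcal M_G$ embeds isometrically in dimension $D=O(\log N)$ with reach at least $c\tau$. Each chart, membership or distance query can be answered with six graph queries, also after enlarging the surface. The coordinates of a point in a given star can be found with three.*

*(b) Let $3=\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $\tilde G$. Then, uniformly in $G$,*
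$$\ell^2\lambda_j(\mathcal M_G)=\arccos^2(\mu_j/3)+o(1),\qquad j=1,2.$$

*(c) There are a number $\lambda$ and a function $\Phi(S,z)$ of a state and a position in the star, independent of $G$, with the following properties. Reversing the sign in $S$ negates $\Phi$. With probability $1-o(1)$, the function $\tilde\phi$ that $\Phi$ defines on $\mathcal M_G$ satisfies, for a suitable sign of $\phi_1$,*
$$\|\tilde\phi-\phi_1\|_{L^2(p_X)}+|\lambda_1-\lambda|\le e^{-c\ell_0}.$$

**Proof** (a) In dimension $D'=O(\log N)$, fix a vector $p_v$ for each name and a vector $p_a$ for each of its nine ends. Take them of one large constant length, with pairwise cosines at most $0.01$ in modulus. In $\mathbb R^3\times\mathbb R^2\times\mathbb R^{D'}$, place the cell of $v$ in $\mathbb R^3\times\{0\}\times\{p_v\}$.

At each end, first turn the cross section into the factor $\mathbb R^2$ by
$$(s,\varphi)\mapsto se+\cos b(s)\,c_1(\varphi)+\sin b(s)\,c_2(\varphi).$$
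Here $e$ is the axis of the end, $c_1$ is its circle, $c_2$ is the unit circle of $\mathbb R^2$, and $b$ increases smoothly from 0 to $\pi/2$. The induced metric $(1+b'^2)ds^2+d\varphi^2$ is that of a flat cylinder.

From there on, the cylinder is the product of $c_2$ with a curve. To join ends $a$ and $a'$, the curve follows the polygon from the first cell through $p_a$, $Lp_a$, $Lp_{a'}$ and $p_{a'}$ to the second cell, with corners rounded at unit scale. We choose $L\ge2$ to obtain the required total length.

By near orthogonality, distinct cylinders stay a constant distance apart, as do a cell and any piece not attached to it. So points at a sufficiently small constant Euclidean distance have comparable geodesic distance. The second fundamental form is $O(1/\tau)$. It follows that $\operatorname{dist}(y-x,T_x\mathcal M_G)\le C|y-x|^2/\tau$ for all $x,y$. This is Federer's criterion for reach at least $c\tau$ (Federer, 1959, Theorem 4.18).

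The cells and shortcuts do not depend on $G$. Suppose a possible main tube passes within distance 1 of a query point. Along the tube, the last $D'$ coordinates are a nonnegative combination of two fixed vectors belonging to its end vertices, with total weight at least $0.9$. One of these two vectors has the largest inner product with the query point among all the fixed vectors. Querying the three ports of the vertex that owns it therefore reveals every nearby tube.

The cells and shortcuts form a connected set of intrinsic diameter $O(\ell_0\log N)<\ell$. So a shortest path never crosses a whole main tube. It also gains nothing by entering a tube and leaving by the same end. Hence a distance depends only on the tubes containing the two points.

(b) We compare $\mathcal M_G$ with the metric graph $\Gamma$ obtained by giving each edge of $\tilde G$ length $\ell$, as in Exner and Post (2005). The eigenvalues of $\Gamma$ below $(\pi/\ell)^2$ are the numbers $\ell^{-2}\arccos^2(\mu_j/3)$ (von Below, 1985). Weight length on $\Gamma$ by $2\pi$. Every $u\in H^1(\Gamma)$ satisfies
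$$\sum_vu(v)^2\le C\big(\ell^{-1}\|u\|^2+\ell\|u'\|^2\big).\tag{5}$$

Given $u$, extend it as a constant on each outer sphere, decrease it linearly to zero along the thin part of the neck, and set it to zero beyond. The added energy is at most $C\tau\sum_vu(v)^2$. Since $\tau\ell\to0$, Equation 5 and the min-max principle give the upper bound.

Conversely, let $f\in H^1(\mathcal M_G)$ have energy $\mathcal E$. Define $u$ at a vertex as the mean of $f$ on the corresponding sphere. On an edge, let $u$ be the circle average of $f$, plus the affine correction that makes $u$ continuous. The trace and Poincaré inequalities on the spheres and circles give
$$\|u'\|^2\le(1+o(1))\mathcal E,\qquad \int_{\text{main tubes}}(f-u)^2\le C\ell\mathcal E .$$
Comparison with the cell having $\tau=1$ shows that the trace and Poincaré constants of a whole cell are $O(1/\tau)$. Integrating along the shortcuts, we obtain
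$$\int_{\text{cells and shortcuts}}f^2\le C\ell_0\sum_vu(v)^2+C\ell_0\tau^{-1}\mathcal E .$$
With Equation 5 this gives $\|f\|\le(1+o(1))\|u\|+o(\ell)\sqrt{\mathcal E}$. On the span of the first three eigenfunctions, $\mathcal E\le C\ell^{-2}\|f\|^2$ by the upper bound. There $f\mapsto u$ is injective and increases Rayleigh quotients by a factor of at most $1+o(1)$. This gives the lower bound.

(c) Build $\mathcal M_H$ from $H$ itself, with the same $\ell_0,\ell,\tau$. By (b), its first nonzero eigenvalue $\lambda$ is simple. The normalized eigenfunction is odd under the middle reflection, because the odd eigenvector of $\tilde H$ gives an odd test function with Rayleigh quotient below $\lambda_2$.

On a flat cylinder, the $j$th angular mode of this eigenfunction solves $y''=(j^2-\lambda)y$. So near the middle circle, the modes with $j\ne0$ have total $H^2$ norm $O(e^{-c\ell_0})$. Remove them there with a smooth cutoff. On a shortcut, the mode $j=0$ vanishes by oddness. The modified function is thus rotation invariant near the middle of each main tube, and zero near the middle of each shortcut.

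The state of a vertex specifies an isometry from its star onto the star of its type in $\mathcal M_H$: permute the directions by the port assignment, and reflect if the sign is negative. Let $\Phi$ be the pullback of the modified function. Since $\tilde G\to\tilde H$ is a covering, these pullbacks join smoothly. In $L^2(p_X)$ they satisfy
$$\|\tilde\phi\|=1+O(e^{-c\ell_0}),\qquad\|(\Delta-\lambda)\tilde\phi\|=O(e^{-c\ell_0}).$$
By (b), with probability $1-o(1)$ every eigenvalue of $\mathcal M_G$ other than $\lambda_1$ is at distance at least $c\ell^{-2}$ from $\lambda$. Expanding $\tilde\phi$ in eigenfunctions proves the claim, with a smaller $c$. ■

### 3.4 What the Queries Reveal

The last lemma is an adaptive relative of the robust reconstruction theorem of Janson and Mossel (2004).

**Lemma 8** *Let $0<\beta<1$. Suppose all eigenvalues of $\tilde H$, other than a simple eigenvalue 3, have modulus below $3\cos\omega(\beta)$. An algorithm is told the states and incident edges of $n$ uniformly random vertices of $G$. It then receives the name of an independent uniform test vertex and makes $T\ge1$ graph queries. If $(n+T)T^\beta\le N^{1-\varepsilon}$, the conditional law of the test vertex's state converges in probability to the uniform law, uniformly over algorithms.*

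**Proof** *Step 1: reduction to a tree.* Generate $G$ as it is discovered. To follow a new edge, draw uniform indices until the required vertex has the required port free. To open a name not seen before, draw uniform types and indices until an undiscovered vertex appears. Call a draw a *coincidence* if a discovered vertex already has that index.

Generate the $n$ given vertices and their edges first. With probability $1-o(1)$, the test vertex is then new and is found without a coincidence. Make it the root of a tree $\mathcal T$. We give the algorithm additional information, and say that a vertex is *pinned* when its state is disclosed.

- All drawn indices are disclosed.
- A vertex found without a coincidence from an unpinned vertex of $\mathcal T$ joins $\mathcal T$ as its child. Every other new vertex is pinned at once and stays outside $\mathcal T$.
- At a coincidence, the querying vertex and any vertex of $\mathcal T$ with the drawn index are pinned, one at a time.

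The occurrence of a coincidence is independent of the hidden states, and its outcome depends only on pinned ones. Without a coincidence, the returned name, port and sign are uniform, whatever the hidden states are.

Lift $\mathcal T$ to $\tilde G$ from the upper copy of the root, and project it to $\tilde H$. By induction, the hidden states follow a Markov process on $\mathcal T$, conditioned on the pins. In this process the root's state is uniform. At every other vertex, the two onward ports carry the two nonbacktracking continuations of the entering directed edge, in random order.

Let $\Theta$ be the transition matrix of the nonbacktracking walk on the directed edges of $\tilde H$, and put $\theta=2^{(\beta-1)/2}$. Then $2\theta+1/\theta=3\cos\omega(\beta)$. The eigenvalues of $\Theta$ are $\pm\frac12$ and the roots of $2z^2-\mu z+1$, for eigenvalues $\mu$ of $\tilde H$. So apart from a simple eigenvalue 1, they have modulus below some $\theta_1<\theta$.

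*Step 2: pins are sparse.* With probability $1-o(1)$ the queries use at most $2T$ draws, and we stop there. Put $\gamma=C(n+T)/N$.

Consider a growing subset of $\mathcal T$ that never has more than $s$ vertices, where membership is decided when a vertex is created. Each vertex is queried at most three times, and a draw hits its index with probability $1/N$. So the conditional probabilities that successive draws pin a vertex of the set sum to at most $\gamma s$. By the exponential supermartingale bound, this happens at $j\ge\gamma s$ or more draws with probability at most $(e\gamma s/j)^j$.

Let $d_1=\lfloor\frac\varepsilon2\log_2N\rfloor$. By a union bound, with probability $1-o(1)$ the following hold for every vertex $v$ of $\mathcal T$.

(i) For each $d$, at most $C(\gamma\min(2^d,T)+\log N)$ pins lie exactly $d$ levels below $v$.

(ii) At most $C$ pins lie within $d_1$ levels below $v$.

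*Step 3: the effect of one pin.* For $v$ other than the root, let $\pi_v$ be the law of the directed edge entering $v$, under a uniform prior, given only the pins at or below $v$. Let $\pi$ be the uniform law, and $d_0=\lceil C_2\log\log N\rceil$. Call $v$ *quiet* if no pin lies at $v$ or within $d_0$ levels below it. We will show that, at all times,
$$\|\pi_v-\pi\|_\infty\le1/\log N\quad\text{for every quiet }v.\tag{6}$$

Suppose (ii) and Equation 6 hold just before a pin is placed $d$ levels below $v$. We claim that, whatever its value, the pin changes $\pi_v$ by at most $C_3\theta^d$.

Let $v=v_0,\dots,v_d$ be the path to the pin. If an earlier vertex on it is already pinned, nothing changes. Otherwise
$$\pi_v\propto M_1\cdots M_d\,\pi_{v_d},\qquad M_i(e,e')=\Theta(e,e')\,\pi_{v_i'}(e'').$$
Here $v_i'$ is the sibling of $v_i$, and $e''$ is the continuation of $e$ other than $e'$. An undiscovered sibling has law $\pi$ and counts as quiet.

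We use Hilbert's projective distance $\log\inf\{b/a: af\le g\le bf\}$ between nonnegative vectors. Nonnegative matrices do not increase it. A positive matrix whose image has diameter $\delta$ contracts it by a factor $\tanh(\delta/4)\le\delta$ (Birkhoff, 1957).

Fix $r$ so large that $\Theta^r$ is positive, with image of diameter less than $\theta_1^r$. Divide the path into blocks of $r$ steps. If every sibling in a block is quiet, the block's matrix is a multiple of $\Theta^r$ up to entrywise factors $1+o(1)$. Its image then has diameter at most $\theta_1^r$. Distinct nonquiet siblings account for distinct pins, so by (ii) at most $C(1+d/\log N)$ blocks contain one.

The first good block applied brings the old and new vectors within distance $\theta_1^r$, and each later good block contracts by $\theta_1^r$. Since $\theta_1<\theta$, the claim follows. If there is no good block, $d$ is bounded and the claim is trivial.

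*Step 4: cancellation.* Since $2\theta^2=2^\beta$, (i) gives, for $C_2$ large,
$$\sum_{\substack{\text{pins at depth}\\ d>d_0\text{ below }v}}(C_3\theta^d)^2\le C\big(\gamma T^\beta+\theta^{2d_0}\log N\big)\le(\log N)^{-4}.\tag{7}$$

Fix $v$ by its order of discovery. Let $P_v$ be the law of the modified experiment in which the edge entering $v$ is redrawn uniformly and independently when $v$ is created. With probability $1/(6h)$ it is redrawn to its original value, so the true law is at most $6hP_v$. Under $P_v$, the vector $\pi_v$ is the conditional law of that edge given everything disclosed. It is therefore a martingale.

Let $X_v$ be the sum of its increments caused by pins more than $d_0$ levels below $v$. The location of a pin is known before its value, so $X_v$ is also a martingale. Stop it before the first such pin for which some possible value violates the bound $C_3\theta^d$, or for which the sum of the squared bounds would exceed $(\log N)^{-4}$. By Azuma's maximal inequality,
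$$P_v\big(\max\|X_v\|_\infty>1/\log N\big)\le Ce^{-(\log N)^2/2}.$$
So under the true law, with probability $1-o(1)$, no $X_v$ ever exceeds $1/\log N$.

On this event together with (i) and (ii), argue by induction over the pins. If Equation 6 holds so far, Step 3 and Equation 7 show that no $X_v$ is stopped at the next pin. For each $v$ that is still quiet, $\pi_v-\pi=X_v$. Hence Equation 6 continues to hold.

Finally, the probability of a pin within $d_0+1$ levels of the root is $O(\gamma2^{d_0})=o(1)$. In its absence, the conditional law of the root's state is proportional to the product of its three children's laws. By Equation 6 it is uniform up to $o(1)$. Discarding the additional information averages this conditional law, which preserves the conclusion. ■

### 3.5 Discussion

We close with three remarks on what has and has not been proved.

1. The exponent of Lemma 5 cannot be improved using only a lower bound on Dirichlet eigenvalues. In the hyperbolic plane, every domain has Dirichlet eigenvalue at least $1/4$. The radial eigenfunction with eigenvalue $\rho/4$ decays like $e^{-(1-\kappa)d/2}$, so its squared integral over any region of area $T$ is $O(T^\kappa)$. By Cauchy–Schwarz, a kernel on such a region that reproduces its central value has squared norm at least $cT^{-\kappa}$.

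2. The two bounds do not coincide exactly. The small difference between $\kappa_*$ and $\kappa$ comes from using a cubic tree in place of the hyperbolic plane. We have not closed it. Also, for $T>V^{1/(1+\kappa)}$ the upper bound remains valid, but we do not claim that it is optimal.

3. The lower bound covers all three kinds of queries, and so also bounds running time. The upper bound uses exact charts and an exactly bandlimited target, and it counts observations rather than arithmetic.

## 4. Conclusions

We have placed a price on the different ways of knowing a manifold. Charting a region of volume $T$ divides the number of labels needed by about $T^{\sqrt{1-\rho}}$. Up to the point where queries and labels balance, membership tests, geodesic distances and topology add essentially nothing in the worst case. For every fixed gap, a learner can succeed while seeing a polynomially small fraction of the manifold. The much larger saving offered by the eigenfunctions reflects global information that is expensive to obtain from any of the other oracles.
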